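# Combining Start and End Rejectors in Extractive QA: Summation Is Minimax Optimal among Interactive Decoders, at a Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-Defer for extractive question answering (EQA) trains one rejector on the costs of the start token and another on the costs of the end token. A query then goes to the agent with the largest summed score. We ask whether any other way of combining the two rejectors does better. Against a class of $e^d$ allocation policies, we show that suitably trained summed scores have regret $O(1/\log(N/d))$ from $N$ examples. For large $d$, we prove that no decoder improves this order. This holds even if the rejectors interactively exchange $d^{o(1)}$ bits after seeing the query, there is one expert, and the class contains the Bayes policy. Regret $\varepsilon$ therefore takes $d\,e^{\Theta(1/\varepsilon)}$ examples, whereas $O(d/\varepsilon^2)$ suffice for one rejector trained on the total cost.

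## 1 INTRODUCTION

An EQA system answers a question by marking the two endpoints of a span. Montreuil et al. (2024) study how to allocate such queries between a small language model and several experts. Their surrogate loss has one term for a start rejector and one for an end rejector. When a single agent must supply both endpoints, they allocate by

$$
\hat\pi(x)=\arg\max_j\ \big(r^{\mathrm{start}}(x,j)+r^{\mathrm{end}}(x,j)\big). \tag{1}
$$

Neither term of that surrogate sees the total cost, although the total cost determines the best agent. This matters because the best policy can be simple while both endpoint costs are complicated. The complicated parts may cancel exactly, but two separate estimates of them need not.

One might blame the sum in (1). A rejector could instead output an embedding or a measure of uncertainty. A third model could learn to merge the outputs, or the rejectors could question each other about the query. We therefore ask: **what is the best way to combine separately trained endpoint rejectors, and how good is it?**

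We answer this for large policy classes. Summation attains the optimal order of regret, and that order is only logarithmic in the number of examples per unit of class complexity.

## 2 RELATED WORK

**Learning-to-Defer.** Madras et al. (2018) and Mozannar and Sontag (2020) developed the framework, and Mao et al. (2023) gave consistent surrogates for fixed agents. Rayan and Tewari (2025) defer parts of a sequence. Montreuil et al. (2026a) show that a surrogate with separate routing and advice scores is inconsistent, while Montreuil et al. (2026b) prove consistency for a surrogate with decoupled heads. These works analyze particular losses. Our lower bound covers every loss and every training algorithm.

**Distributed Learning.** Balcan et al. (2012), Kane et al. (2019) and Filmus et al. (2022) bound the communication needed to agree on a whole hypothesis. Our rejectors need only agree at one query, which they already know. With unlimited data this is trivial, since each reports its conditional cost there. A lower bound must therefore use the limits on samples and on communication together.

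**Regularity.** Prediction accuracy cannot improve substantially at many successive levels of complexity. This principle underlies the results of Błasiok et al. (2024) and Dwork and Tankala (2025), and has an entropy form (Raghavendra and Tan, 2012). Selecting one good level among $K$ leaves errors of order $K^{-1/2}$. Our upper bound averages over all levels and obtains $K^{-1}$.

**Information Inequalities.** Our communication lemma combines a bound on the conditional mean of a Gaussian score, as in Barnes et al. (2020), with the selection-bias argument of Russo and Zou (2016). Our Lemma 3 uses an interpolation familiar from Pisier-type inequalities (see Ivanisvili et al., 2020).

**Contributions.**

(i) We prove that summed scores can achieve regret $O(1/\log(N/d))$ for every distribution.

(ii) We prove a matching lower bound for arbitrary interactive decoders.

(iii) We show that even $d^\gamma$ bits per query leave a sample complexity of $d\,(\gamma/\varepsilon)^{\Omega(1/\gamma)}$, for small $\gamma$ and $\varepsilon$.

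## 3 PRELIMINARIES

**Allocation.** The query space $\mathcal X$ is finite, and no bound depends on its size. The agents are $\mathcal A=\{0,\dots,J\}$ with $J\ge1$, and $n=J+1$. An example is a triple $(x,c^{\mathrm{start}},c^{\mathrm{end}})\sim\mathcal D$ with cost vectors $c^i\in[0,1]^n$. After rescaling, this includes costs made of an endpoint error and a consultation fee. A policy $\pi:\mathcal X\to\mathcal A$ has risk

$$
L(\pi)=\mathbb E\big[c^{\mathrm{start}}_{\pi(x)}+c^{\mathrm{end}}_{\pi(x)}\big].
$$

The Bayes policy minimizes $\eta_j^{\mathrm{start}}(x)+\eta_j^{\mathrm{end}}(x)$ over $j$, where $\eta^i(x)=\mathbb E[c^i\mid x]$.

**Regret.** Let $\Pi$ be a policy class with $\ln|\Pi|\le d$, where $d\ge1$. A learner receives $N$ i.i.d. examples, and its regret is $\mathbb E L(\hat\pi)-\min_{\pi\in\Pi}L(\pi)$. Its output need not belong to $\Pi$. Empirical risk minimization on the total cost has regret $O(\sqrt{d/N})$.

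Entropy and mutual information are in nats, and TV denotes total variation distance.

## 4 OPTIMAL COMBINATION OF ENDPOINT REJECTORS

### 4.1 Formulating the Combination Problem

**Setting.** Both rejectors see the training queries, the test query and a shared random seed. Rejector $i$ also sees its own $N$ cost vectors.

**Definition 1 (Learners).** In a *summed-score learner*, each rejector computes real scores from what it sees, and the agent is chosen by (1). In a *$B$-bit learner*, the rejectors exchange $B$ bits in any number of rounds. The agent is then any function of the transcript and their common information.

The second model includes every decoder applied to outputs of total length $B$. Bits exchanged during training count toward the same budget. Computation is unrestricted.

We write $\mathfrak R_+(N,d)$ and $\mathfrak R_B(N,d)$ for

$$
\sup_{\mathcal X,\ \ln|\Pi|\le d}\ \ \inf_{\text{learner}}\ \ \sup_{\mathcal D}\ \ \text{regret},
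$$

with the infimum over summed-score and $B$-bit learners respectively.

**Choice of Scores.** The per-endpoint surrogate of Montreuil et al. (2024) weights agent $j$ by $\sum_{k\ne j}c_k^i$ in a cross-entropy loss $\Phi^\nu_{01}$. Its minimizers are not suitable for summation.

**Lemma 1 (Limit of the Surrogate Rule).** *Let $0\le\nu<2$, and suppose all $\tau_j^i=\sum_{k\ne j}\eta_k^i(x)$ are positive. At the population minimizer, (1) maximizes $\tau_j^{\mathrm{start}}\tau_j^{\mathrm{end}}$. This can differ from the Bayes policy.*

Thus their corollary on the learned allocation policy does not hold as stated. Regressing each rejector on its negated costs restores consistency. The remaining question is how many examples any such repair needs.

### 4.2 What Summation Achieves

**Theorem 1 (Summed Scores).** *There is an absolute constant $C$ such that, for $N\ge2d$,*

$$
\mathfrak R_+(N,d)\le \frac{C\,n\ln(en)}{\ln(N/d)}.
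$$

*The sum can be evaluated with $O(n\ln(2+\ln(N/d)))$ bits of communication.*

By minimax duality, it suffices to handle each prior over distributions. Algorithm 1 does so by averaging predictions made at geometrically spaced sample sizes.

> **Algorithm 1: Scale-averaged scores for a given prior**
>
> 1. Set $N_k=2^k\lceil d\rceil$, $K=\lfloor\log_2(N/N_0)\rfloor-1$ and $\gamma=n/K$.
> 2. For each $t$, rejector $i$ computes the posterior mean of $\mathbf 1-c^i$ at the test query. It conditions on all queries and on its first $t$ cost vectors.
> 3. For $0\le k<K$, it averages these means over $N_k\le t<N_{k+1}$. It combines the averages with weights $\omega_k=(2(K-k)-1)/K^2$.
> 4. The start rejector adds independent Gumbel noise of scale $\gamma$ to each score. The end rejector rounds its scores down to multiples of $K^{-2}$.
> 5. Allocate by (1).

At a given sample size, a rejector already knows nearly everything about its own cost that the other could reveal from a much smaller sample. Errors at distant scales are therefore almost orthogonal, and averaging reduces them. The proof is in Appendix A.2.

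### 4.3 Limits of Arbitrary Decoders

The main tool concerns a shift in one rejector's input. If its direction is hidden and spread over many dimensions, a short conversation cannot detect it, even when an observer of both inputs could.

**Lemma 2 (Hidden Shift).** *Let $(w,A,U,Y)$ be random, with $w$ finitely valued and $Y\in\mathbb R^N$. Let $\zeta\sim\mathcal N(0,I_N)$ be independent of them. Suppose $v(w)\in\mathbb R^N$ satisfies*

$$
\mathbb E e^{\langle\lambda,v(w)\rangle}\le e^{\sigma^2\|\lambda\|^2/2}\quad\text{for all }\lambda,
\qquad
I\big(w;\,U,Y+sv(w)\big)\le1\quad\text{for all }s\in[0,1].
$$

*Run a deterministic protocol with $B\ge1$ bits on the inputs $A$ and $(U,\,Y+sv(w)+\zeta)$. If $P_s$ is the law of its transcript, then $\mathrm{TV}(P_0,P_1)\le2\sigma B$.*

The two inputs may be arbitrarily dependent.

**Theorem 2 (Arbitrary Decoders).** *There is an absolute constant $c_0>0$ with the following property. For all integers $K\ge1$, $q\ge2$ and $B\ge1$, if*

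$$
d\ge(8Bq^K)^{7K}\qquad\text{and}\qquad N\le q^{K/2}d/32,
$$

*then*

$$
\mathfrak R_B(N,d)\ge \frac{c_0}{Kq}.
$$

*The hard instances have one expert, deterministic agents, 0–1 endpoint costs and no fees. Queries are uniform, the endpoints are conditionally independent given the query, and $\Pi$ contains the Bayes policy.*

In these instances, the cost at a query is a superposition of many components. In each component, the two rejectors' data agree except on a hidden set. Extracting the signal requires locating these sets in many components at once, which takes too many bits.

**Corollary 1 (Sample Complexity).** *Fix $J$. There are constants $c,C>0$ such that the following hold for all sufficiently small $\varepsilon$.*

*(a) Let $d\ge e^{C/\varepsilon^2}$ and $C\ln(1/\varepsilon)\le B\le d^{c\varepsilon}$. For both summed-score and $B$-bit learners, the least $N$ giving minimax regret at most $\varepsilon$ satisfies*

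$$
d\,e^{c/\varepsilon}\le N\le d\,e^{C/\varepsilon}.
$$

*(b) Let $0<\gamma\le1/14$ and $\varepsilon\le c_0\gamma$. For all sufficiently large $d$, learners with $B\le d^\gamma$ need*

$$
N\ge\frac d{32}\left(\frac{c_0\gamma}{\varepsilon}\right)^{1/(56\gamma)}.
$$

In particular, no decoder using $d^{o(1)}$ bits has sample complexity $d\cdot\mathrm{poly}(1/\varepsilon)$.

## 5 CONCLUSION

For large policy classes, separately trained endpoint rejectors have minimax regret $\Theta(1/\log(N/d))$, and a sum of scores attains it. Richer decoders do not recover what separate training loses. When one agent must supply the whole span, adding the endpoint costs before training avoids the loss.

These are worst-case results, and the upper bound is not computationally efficient. The lower bound does not cover an encoder updated by both losses, since such an encoder can carry many bits. It also needs large $d$. Whether $\mathrm{poly}(d,1/\varepsilon)$ examples and $\mathrm{poly}(\log d,1/\varepsilon)$ bits suffice remains open.

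## A APPENDIX

### A.1 Proof of Lemma 1

Let $s$ be the softmax of one rejector's scores. Its conditional surrogate risk is $\sum_j\tau_j(s_j^{\nu-1}-1)/(1-\nu)$, or $-\sum_j\tau_j\ln s_j$ when $\nu=1$. This is strictly convex in $s$, with minimizer $s_j\propto\tau_j^{1/(2-\nu)}$. The optimal scores are thus $(2-\nu)^{-1}\ln\tau_j$ plus a constant, which proves the first claim.

For the second, take one query and two agents who give different tokens at both endpoints. Let $\eta^{\mathrm{start}}=(0.4,0.6)$ and $\eta^{\mathrm{end}}=(1,0.7)$. The products are $0.42$ for agent 0 and $0.40$ for agent 1. The rule selects agent 0, with risk $1.4$, although agent 1 has risk $1.3$. ∎

### A.2 Proof of Theorem 1

We may assume $K\ge1$, since otherwise the trivial regret bound of 2 suffices.

**Reduction to a prior.** Replace each cost by an independent Bernoulli variable with that mean. This preserves every policy's risk, so assume costs are binary.

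Deterministic summed-score learners whose end scores lie in $\{0,K^{-2},\dots,1\}$ induce finitely many decision rules. The shared seed implements any mixture of them. By the minimax theorem, it suffices to bound the average regret of Algorithm 1 under each finitely supported prior on $\mathcal D$. To evaluate the sum, the end rejector sends its scores and the start rejector announces the agent. This takes $O(n\ln(K+1))$ bits.

**Notation.** Draw $\mathcal D$ from the prior, and let $h$ be its best policy in $\Pi$. Draw $N+1$ examples, the last being the test example, and let $\mathbf x$ list all their queries. Put

$$
a_t=\mathbf 1-c_t^{\mathrm{start}},\qquad b_t=\mathbf 1-c_t^{\mathrm{end}},\qquad D_t=(a_t,b_t),\qquad u=a_{N+1}+b_{N+1}.
$$

Let $f^{(t)}=\mathbb E[a_{N+1}\mid\mathbf x,a_{\le t}]$, and let $f_k$ be its average over $N_k\le t<N_{k+1}$, for $0\le k\le K$. Define $g_k$ in the same way from $b$.

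Let $E_j$ be conditional expectation given $(\mathbf x,h,D_{\le N_{j+1}})$. Put $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$. Inner products and norms in this proof are those of $L^2$ for random vectors in $\mathbb R^n$.

**Step 1: errors are concentrated near their own scale.** Let $e_k=f_k+g_k-u$. We show that

$$
\Lambda:=\sum_{\ell\ge0}\Big(\sum_{j:\,j+\ell<K}\|E_je_{j+\ell}\|^2\Big)^{1/2}=O(n). \tag{2}
$$

Define $H_t=H(D_{t+1}\mid\mathbf x,D_{\le t})$. Exchangeability makes this sequence nonincreasing, and $0\le H_t\le2n$.

Take $k=j+\ell\le K$ with $\ell\ge1$, and put $s=N_{j+1}$ and $T=N_{k+1}$. For $N_k\le t<T$, Jensen's and Pinsker's inequalities give

$$
\|E_j(a_{N+1}-f^{(t)})\|^2\le\frac n2\,I(a_{N+1};\,h,b_{\le s}\mid\mathbf x,a_{\le t}).
$$

Swapping examples $t+1$ and $N+1$ replaces $a_{N+1}$ by $a_{t+1}$ on the right. By the chain rule and $H(h)\le d$, these mutual informations sum over $t$ to at most

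$$
d+I(a_{(s,T]};b_{\le s}\mid\mathbf x,a_{\le s})
\le d+I(D_{(s,T]};D_{\le s}\mid\mathbf x)
\le d+\sum_{t<s}(H_t-H_T).
$$

The last step uses $H(D_{\le s}\mid\mathbf x,D_{(s,T]})=\sum_{t=T-s}^{T-1}H_t\ge sH_T$.

Write $\bar H_j=N_j^{-1}\sum_{t<N_j}H_t$. Averaging over the $N_k$ values of $t$ yields

$$
\|E_j(a_{N+1}-f_{j+\ell})\|^2\le\frac n2\Big[2^{-j-\ell}+2^{1-\ell}\big(\bar H_{j+1}-H_{N_{j+\ell+1}}\big)\Big].
$$

Since $\bar H_{j+1}\le(\bar H_j+H_{N_j})/2$, we have $\bar H_j-H_{N_j}\le2(\bar H_j-\bar H_{j+1})$. Telescoping gives

$$
\sum_j(\bar H_{j+1}-H_{N_{j+1}})\le2H_0,\qquad
\sum_j(H_{N_{j+1}}-H_{N_{j+\ell+1}})\le\ell H_0.
$$

Consequently,

$$
\sum_{j\le K-\ell}\|E_j(a_{N+1}-f_{j+\ell})\|^2\le n^2\,2^{-\ell}(2\ell+5). \tag{3}
$$

For $\ell=0$, use

$$
\|E_j(a_{N+1}-f_j)\|\le\|f_{j+1}-f_j\|+\|E_j(a_{N+1}-f_{j+1})\|.
$$

The sequence $f^{(t)}$ is a martingale in $[0,1]^n$, so

$$
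\sum_{j<K}\|f_{j+1}-f_j\|^2\le\sum_{j<K}\|f^{(N_{j+2})}-f^{(N_j)}\|^2\le2n.
$$

The same estimates hold for $g_k$. The square roots of the bounds in (3) are summable over $\ell$, which proves (2).

**Step 2: martingale increments of the score.** Before noise and rounding, the summed score is $v=\sum_{k<K}\omega_k(f_k+g_k)$. Let $w_j=\sum_{j\le k<K}\omega_k=(1-j/K)^2$. Since $\Delta_j(f_k+g_k)=0$ for $j>k$,

$$
\Delta_jv=w_j\Delta_ju+\xi_j,\qquad \xi_j=\sum_{j\le k<K}\omega_k\Delta_je_k.
$$

For $k\ge j$ we have $\omega_k\le2\sqrt{w_j}/K$ and $\|\Delta_je_k\|\le\|E_je_k\|$. Minkowski's inequality therefore gives

$$
\sum_{j<K}\frac{\|\xi_j\|^2}{w_j}\le\frac{4\Lambda^2}{K^2}. \tag{4}
$$

**Step 3: regret.** Without rounding, the Gumbel noise makes the chosen agent have distribution $p=\mathrm{softmax}(v/\gamma)$. This map is the gradient of a convex function with Hessian at most $I/\gamma$. Hence

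$$
(p-p')\cdot(v-v')\ge\gamma|p-p'|^2
$$

for any two score vectors. Applying this to conditionally independent copies shows that, for $l\ge1$,

$$
\sum_{j\ge l}\langle\Delta_jp,\Delta_jv\rangle
=\langle p-E_{l-1}p,\,v-E_{l-1}v\rangle
\ge\gamma\sum_{j\ge l}\|\Delta_jp\|^2.
$$

Here and below $j<K$, since $E_{K-1}p=p$. The sequence $1/w_j$ increases from 1, and $\sum_j\|\Delta_jp\|^2\le1$. Summation by parts gives

$$
\begin{aligned}
\langle p,u\rangle
&=\sum_j w_j^{-1}\langle\Delta_jp,\Delta_jv-\xi_j\rangle\\
&\ge\langle p,v\rangle-\gamma+\sum_jw_j^{-1}\big(\gamma\|\Delta_jp\|^2-\langle\Delta_jp,\xi_j\rangle\big)\\
&\ge\langle p,v\rangle-\gamma-\frac{\Lambda^2}{\gamma K^2}.
\end{aligned}
$$

The last line completes the square and uses (4).

Let $\mathbf 1_h$ be the indicator vector of $h(x_{N+1})$. Softmax satisfies $\langle p,v\rangle\ge\langle\mathbf 1_h,v\rangle-\gamma\ln n$. Since $E_0\mathbf 1_h=\mathbf 1_h$ and $w_0=1$,

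$$
\langle\mathbf 1_h,v\rangle=\langle\mathbf 1_h,u\rangle+\langle\mathbf 1_h,\xi_0\rangle\ge\langle\mathbf 1_h,u\rangle-2\Lambda/K.
$$

Rounding changes $p$ by at most $K^{-2}/\gamma\le1/K$ in total variation. The average regret is thus at most

$$
\gamma(1+\ln n)+\frac{\Lambda^2}{\gamma K^2}+\frac{2\Lambda+2}{K}=O\!\left(\frac{n\ln(en)}K\right).\qquad∎
$$

### A.3 Proof of Lemma 2

Put $Y_s=Y+sv(w)$, and let $\tau$ be the transcript at parameter $s$. Differentiating the Gaussian density gives

$$
\frac{d}{ds}P_s(t)=\mathbb E\big[\mathbf 1\{\tau=t\}\langle v(w),\zeta\rangle\big].
$$

The inputs producing a transcript $t$ form a rectangle $\mathcal A_t\times\mathcal B_t$. Given $(w,A,U,Y,\tau)$, the noise $\zeta$ is therefore a standard Gaussian conditioned on $(U,Y_s+\zeta)\in\mathcal B_\tau$. Its conditional mean $\mu$ is a function of $V=(U,Y_s,\tau)$ alone. Thus

$$
\sum_t\Big|\frac d{ds}P_s(t)\Big|\le\mathbb E|\langle v(w),\mu\rangle|. \tag{5}
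$$

We first bound the length of $\mu$. If the conditioning set has Gaussian measure $p$, Jensen's inequality gives $e^{\langle\lambda,\mu\rangle}\le e^{\|\lambda\|^2/2}/p$. Taking $\lambda=\mu$ gives $\|\mu\|^2\le2\ln(1/p)$. Here $p$ is the probability of the realized transcript given $(w,A,U,Y)$, so

$$
\mathbb E\|\mu\|^2\le2H(\tau\mid w,A,U,Y)\le2B\ln2.
$$

We next bound its alignment with $v(w)$. Put $\hat\mu=\mu/\|\mu\|$, with $\hat\mu=0$ if $\mu=0$. For every fixed unit vector $e$, subgaussianity gives $\mathbb E\exp(\langle v(w),e\rangle^2/4\sigma^2)\le\sqrt2$. Also $I(w;V)\le1+B\ln2$. The Donsker–Varadhan inequality, applied against the product of the laws of $w$ and $V$, gives

$$
\mathbb E\langle v(w),\hat\mu\rangle^2\le4\sigma^2\big(I(w;V)+\ln\sqrt2\big)\le9\sigma^2B.
$$

By Cauchy–Schwarz, (5) is at most $4\sigma B$. Integrating over $s$ and dividing by two proves the claim. ∎

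### A.4 Proof of Theorem 2

We first construct a Gaussian field on a box. Let $d_H$ be Hamming distance on $[q]^K$, and define

$$
\kappa(y,y')=\int_0^1t^{d_H(y,y')}\frac{dt}{2\sqrt{1-t}},\qquad
\|\phi\|_\kappa^2=\phi^\top\kappa^{-1}\phi.
$$

**Lemma 3 (Partition of Unity).** *The matrix $\kappa$ is positive definite with unit diagonal. Fix $y^\ast\in[q]^K$. For $l\in[K]$ and $v\ne y_l^\ast$, let*

$$
\phi_{l,v}(y)=\frac{\mathbf 1\{y_l=v\}}{d_H(y,y^\ast)},\qquad \phi_{l,v}(y^\ast)=0.
$$

*Then $\sum_{l,v}\phi_{l,v}(y)=\mathbf 1\{y\ne y^\ast\}$ and $\|\phi_{l,v}\|_\kappa\le2$.*

*Proof.* The matrix $k_t=(t^{d_H(y,y')})$ is the $K$-th tensor power of $(1-t)I+t\mathbf 1\mathbf 1^\top$. It is positive definite for $t<1$, which gives the first claim. The sum identity follows by counting the coordinates where $y$ and $y^\ast$ differ.

Write $\phi_{l,v}=\int_0^1\phi_t\,dt$, where

$$
\phi_t(y)=\mathbf 1\{y_l=v\}\prod_{j\ne l}t^{\mathbf 1\{y_j\ne y_j^\ast\}}.
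$$

Each of the last $K-1$ factors is a column of the one-coordinate kernel, so its kernel norm is one. The first factor has squared kernel norm at most $1/(1-t)$. For every vector $\lambda$, Cauchy–Schwarz and Jensen's inequality give

$$
|\lambda^\top\phi_{l,v}|\le\int_0^1\sqrt{\lambda^\top k_t\lambda}\,\frac{dt}{\sqrt{1-t}}\le2\sqrt{\lambda^\top\kappa\lambda}.
$$

Take $\lambda=\kappa^{-1}\phi_{l,v}$. ∎

It suffices to prove the theorem for $J=1$, since further experts can duplicate agent 0.

**Queries and boxes.** Let $m$ be a power of two with

$$
(6Bq^K)^3\le m\le(8Bq^K)^3.
$$

Choose $E\subset\mathbb F_m$ of size $q$, and let $V=E\times\mathbb F_m$. For each slope $\rho\in\mathbb F_m$, the lines $\{(e,c+\rho e):e\in E\}$ partition $V$. Lines of different slopes meet in at most one point.

A *box* is a product of $K$ lines of the same slope. There are $D=m^{K+1}$ boxes. Let $Q_\rho(y)$ be the box of slope $\rho$ containing $y\in V^K$.

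Queries are pairs $x=(y,o)\in\mathcal X_0=V^K\times\mathbb F_m$, so $|\mathcal X_0|=q^KD$. Fix an orthogonal matrix $(\Xi_{o\rho})$ with entries $\pm m^{-1/2}$. Given a function $z_Q$ on each box $Q$, define their superposition by

$$
[z](y,o)=\sum_\rho\Xi_{o\rho}\,z_{Q_\rho(y)}(y).
$$

**The random instance.** Draw the following objects.

1. For each $(l,v)\in[K]\times V$, draw a uniform sign $\chi_{l,v}$ and a sign $w_{l,v}$ that equals $-1$ with probability $p=1/(Kq)$, all independently. Put $\chi'_{l,v}=\chi_{l,v}w_{l,v}$ and

$$
F(y)=\prod_l\chi_{l,y_l},\qquad F'(y)=\prod_l\chi'_{l,y_l},\qquad S=\{y:F(y)=F'(y)\}.
$$

   The set $S$ depends only on $w$.

2. Independently for each box, draw $z_Q\sim\mathcal N(0,\kappa)$. Obtain $z'_Q$ by keeping the values on $Q\cap S$ and resampling the others from their conditional law.

3. Draw independent $\theta_Q\sim\mathcal N(0,1)$, viewed as constant functions on the boxes.

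Set

$$
p_1=p(1-p)^{K(q-1)-1}\ge\frac1{eKq},\qquad \delta=\frac{p_1}{16},
$$

$$
Z=[z],\qquad \Theta=[\theta],\qquad Z'=[z']+\delta\Theta.
$$

At each query, $Z$ and $\Theta$ are independent standard Gaussians, independent of $w$. If $y\in S$, then $Z'=Z+\delta\Theta$.

Each context has three candidate start tokens followed by three candidate end tokens. At each endpoint, the two agents output different fixed candidates. Let $G$ be the standard Gaussian distribution function. Given the query, draw the true endpoints independently as follows, placing the remaining mass on the third candidate.

| Probability that the agent is correct | Start | End |
|---|---|---|
| Agent 0 | $1/4$ | $1/4$ |
| Agent 1 | $(1+F)/8+G(Z)/4$ | $(1-F')/8+G(-Z')/4$ |

The conditional risk of agent 1 minus that of agent 0 is

$$
\frac{F'-F}{8}+\frac{G(Z')-G(Z)}4. \tag{6}
$$

It has the sign of $F'$ outside $S$ and the sign of $\Theta$ on $S$.

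**The class.** Let $\Pi_0$ contain all the resulting Bayes policies, with ties given to agent 0. There are $2^{2Kqm}$ choices of $(\chi,\chi')$. By Sauer's lemma, the sets $\{\Theta<0\}$ take at most $(eq^K)^D$ values. Since $2Kqm\le D$,

$$
\ln|\Pi_0|\le D(2+K\ln q)\le4q^{K/2}D\le d.
$$

Let $\mathcal X$ consist of $\lfloor d/(4q^{K/2}D)\rfloor$ disjoint copies of $\mathcal X_0$, with independent instances and uniform queries. Let $\Pi$ be the product class. Then $\ln|\Pi|\le d$ and $|\mathcal X|\ge q^{K/2}d/8\ge4N$.

We bound the regret averaged over this random instance.

**Step 1: conditioning.** Let $x^\ast=(y^\ast,o^\ast)$ be the test query, and put $M=3K\log_2m$. The sample contains $x^\ast$ with probability at most $1/4$. Some query in the same copy occurs at least $M$ times with probability at most $m^{3K}4^{-M}\le1/4$. Fix test and training queries for which neither event occurs. The other copies are independent and can be treated as shared randomness.

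Condition further on $w_{l,y_l^\ast}=1$ for all $l$. This has probability at least $1-Kp\ge1/2$ and implies $y^\ast\in S$.

Give the start rejector $A=(\chi,z)$. Give the end rejector $\chi'$ and the numbers $Z'(x_k)+\zeta_k$ at the training queries in this copy, where the $\zeta_k$ are independent standard Gaussians. Each rejector can simulate its labels from this input and independent coins, because

$$
\Pr[Z'(x_k)+\zeta_k<0\mid Z']=G(-Z'(x_k)).
$$

Fix these coins and the shared randomness. The learner is now a deterministic $B$-bit protocol.

**Step 2: isolating the signal.** Write $Q_\rho=Q_\rho(y^\ast)$ and $t=\Theta(x^\ast)$. Gaussian projection gives $\Theta=\Theta^\perp+te$, where $\Theta^\perp$ is independent of $t$ and

$$
e(y,o)=\sum_\rho\Xi_{o\rho}\Xi_{o^\ast\rho}\mathbf 1\{y\in Q_\rho\}.
$$

Orthogonality gives $e(y^\ast,o)=\mathbf 1\{o=o^\ast\}$. At every query other than $x^\ast$, and hence at every training query, $e$ therefore equals

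$$
\bar e(y,o)=\sum_\rho\Xi_{o\rho}\Xi_{o^\ast\rho}\mathbf 1\{y\in Q_\rho\setminus\{y^\ast\}\}.
$$

Each $Q_\rho$ involves $K(q-1)$ pairs $(l,v)$ with $v\ne y_l^\ast$, and these sets of pairs are disjoint for different $\rho$. If exactly one of them has $w_{l,v}=-1$, define $\psi_\rho=\phi_{l,v}/p_1$ on $Q_\rho$. Otherwise put $\psi_\rho=0$. Extend $\psi_\rho$ by zero outside the box.

In the first case, $Q_\rho\cap S=\{y\in Q_\rho:y_l\ne v\}$. Each pair is the unique one with probability $p_1$. By Lemma 3, the $\psi_\rho$ are therefore independent and satisfy

$$
\psi_\rho=0\text{ on }S,\qquad
\|\psi_\rho\|_\kappa\le2/p_1,\qquad
\mathbb E\psi_\rho=\mathbf 1_{Q_\rho\setminus\{y^\ast\}}. \tag{7}
$$

Define

$$
e_w(y,o)=\sum_\rho\Xi_{o\rho}\Xi_{o^\ast\rho}\psi_\rho(y),\qquad\text{so that}\qquad \mathbb E e_w=\bar e.
$$

Fix $|t|\le2$. The end rejector observes $[z']+\delta\Theta^\perp+\delta t\bar e$ at the training queries, plus noise. We compare the shifts $0$, $\delta te_w$ and $\delta t\bar e$.

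**Step 3: the shift $\delta te_w$ is statistically small.** This shift adds $\delta t\,\Xi_{o^\ast\rho}\psi_\rho$ to $z'_{Q_\rho}$. By (7), it changes only resampled coordinates. Their conditional precision matrix is the corresponding principal submatrix of $\kappa^{-1}$. Given $w$ and $A$, the Kullback–Leibler divergence between the shifted and unshifted laws of $z'$ is thus

$$
\frac{\delta^2t^2}2\sum_\rho\Xi_{o^\ast\rho}^2\|\psi_\rho\|_\kappa^2\le\frac1{32}. \tag{8}
$$

By Pinsker's inequality, the transcript laws under shifts $0$ and $\delta te_w$ are within $1/8$ in total variation.

**Step 4: the remaining shift is hidden.** Apply Lemma 2 with $U=\chi'$ and

$$
Y=\big(([z']+\delta\Theta^\perp+\delta te_w)(x_k)\big)_k,\qquad
v(w)=\delta t\big((\bar e-e_w)(x_k)\big)_k.
$$

The law of $(\chi',z',\Theta^\perp)$ given $w$ does not depend on $w$. In $Y+sv(w)$, the only shift that depends on $w$ is $(1-s)\delta te_w$. The computation in (8), now for the unconditional Gaussian law of $z'$, gives $I(w;U,Y+sv(w))\le1/32$.

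To check subgaussianity, take a vector $\lambda$ and define

$$
\tilde\lambda(x)=\sum_{k:x_k=x}\lambda_k,\qquad
\lambda_\rho(y)=\sum_o\Xi_{o\rho}\tilde\lambda(y,o).
$$

Then $\sum_\rho\|\lambda_\rho\|_2^2=\|\tilde\lambda\|_2^2\le M\|\lambda\|_2^2$, and

$$
\langle\lambda,v(w)\rangle=\delta t\sum_\rho\Xi_{o^\ast\rho}\langle\lambda_\rho,\mathbb E\psi_\rho-\psi_\rho\rangle.
$$

The summands are independent and centered, and $\|\psi_\rho\|_2\le q^{K/2}/p_1$. Hoeffding's lemma gives the required bound with

$$
\sigma^2=\frac{q^KM}{64m}.
$$

Since $M\le9Km^{1/3}$ and $K\le q^K$, our choice of $m$ ensures $m\ge4B^2q^KM$. Hence $2\sigma B\le1/8$. The transcript laws under shifts $\delta te_w$ and $\delta t\bar e$ are therefore within $1/8$.

**Step 5: regret.** Let $P(t)$ be the probability of choosing agent 1 given $\Theta(x^\ast)=t$. Steps 3 and 4 show that $|P(t)-P(0)|\le1/4$ for $|t|\le2$. For $1\le t\le2$, it follows that

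$$
P(t)+\big(1-P(-t)\big)\ge1/2.
$$

By (6), agent 1 is worse when $t>0$ and better when $t<0$. Given $1\le|t|\le2$, the learner therefore chooses the worse agent with probability at least $1/4$.

The event $|Z(x^\ast)|>2$ has conditional probability below $1/20$. Outside it, a wrong choice costs at least $\delta G'(3)/4$. Since $\Pi$ contains the Bayes policy, all other outcomes contribute nonnegative regret. Including the two conditionings in Step 1, the average regret is at least

$$
\frac12\cdot\frac12\cdot\Pr[1\le|t|\le2]\cdot\frac15\cdot\frac{\delta G'(3)}4\ \ge\ \frac{c_0}{Kq}.
$$

Some instance attains this average. ∎

### A.5 Proof of Corollary 1

**(a)** Theorem 1 gives the upper bound, using $O(\ln(1/\varepsilon))$ bits for fixed $J$.

For the lower bound, take $q=2$ and $K=\lfloor c_0/(4\varepsilon)\rfloor$. The condition on $d$ in Theorem 2 holds when

$$
B\le d^{1/(14K)}\qquad\text{and}\qquad d\ge(8\cdot2^K)^{14K}.
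$$

The hypotheses imply both for suitable $c$ and $C$. The regret is then at least $2\varepsilon$ for all $N\le2^{K/2}d/32$.

It remains to cover sums of real scores with unlimited precision. The hard instances have binary costs. Given the common information, each rejector's score difference between two agents takes at most $2^{nN}$ values, and both rejectors know these lists. Comparing two agents under (1) thus reduces to comparing two ranks of $O(nN)$ bits.

Two $k$-bit integers can be compared with error probability $\eta$ using $O(\log k+\log(1/\eta))$ bits and shared randomness (Nisan, 1993). For fixed $J$ and $N\le d^2$, rule (1) can therefore be evaluated with $O(\log d)$ bits and error probability $1/d$. For $d\ge e^{C/\varepsilon^2}$ this is within the budget above, so summed scores have regret at least $2\varepsilon-2/d>\varepsilon$.

**(b)** Take $K=\lfloor1/(14\gamma)\rfloor\ge1/(28\gamma)$ and $q=\lfloor c_0/(2K\varepsilon)\rfloor$. Then $q\ge\max\{2,c_0\gamma/\varepsilon\}$ and $B^{7K}\le\sqrt d$. For large $d$, Theorem 2 gives regret at least $2\varepsilon$ whenever $N\le q^{K/2}d/32$, which proves the claim. ∎
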